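# RATES OF CONDITIONAL ABSOLUTE REGULARITY FOR MARKOV AND NEARLY MARKOV SEQUENCES, WITH AN APPLICATION TO NONLINEAR FILTERING

Claude

*Autonomous unpublished manuscript*

**Summary.** A stationary Markov chain $\{(X_i,Z_i)\}$, absolutely regular at a polynomial, stretched exponential or geometric rate, is conditioned on the whole sequence $\{X_i\}$. If $Z_0$ has a conditional density, the conditional mixing coefficients of $\{Z_i\}$ converge to $1-1/d$ for some $d\in\{1,2,\dots,\infty\}$, and they do so at the unconditional rate, apart from the constant in an exponential. If $X_0$ has a strictly positive density given all the other variables, the same holds with $d=1$. Polynomial rates are then also inherited by non-Markov sequences which have Markov approximations of the same accuracy. It follows that the nonlinear filter of a geometrically ergodic signal, with any strictly positive observation density, forgets exponentially fast those initial laws which the signal forgets exponentially fast.

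*2020 Mathematics Subject Classification:* Primary 60G10, 60J05; Secondary 60G35, 62M20.

*Key words and phrases:* Conditional absolute regularity, mixing rate, Markov bridge, hidden Markov model, filter stability.

## 1. Introduction

Let $W_i=(X_i,Z_i)$, $i\in\mathbb Z$, be strictly stationary. In carrying the work of Bhattacharya and Gangopadhyay [4] on conditional quantiles over to dependent data, Yoshihara [17] assumed that $\{Z_i\}$ is absolutely regular, at a prescribed rate, *conditionally on the entire sequence* $\{X_i\}$. The usual methods of time series analysis give rates only for the unconditioned sequence $\{W_i\}$. One therefore needs to know whether a mixing rate survives conditioning.

The same question underlies the stability theory of nonlinear filters. Conditioning can destroy mixing altogether (see Kaijser [9]). Van Handel [15] and Tong and van Handel [13], [14] proved that absolute regularity survives when the observations $X_i$ are nondegenerate; see also [16]. Their theorems give no rate. Rates have been obtained under further hypotheses, such as two-sided bounds for the transition density [2], [7], or local bounds of this kind together with recurrence conditions [8], [10], [11]. To our knowledge, it has remained unknown whether geometric ergodicity and a positive observation density alone imply exponential stability.

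In this paper we show that they do. More generally, for Markov chains satisfying a mild locality condition, we show that the conditional coefficients approach their limit at the unconditional rate, even if the observations are degenerate. We also treat polynomial rates for nondegenerate, nearly Markov sequences, and show by examples that no rate is inherited in general.

## 2. The main results

All random elements take values in standard Borel spaces. We write $X$ and $Z$ for the two entire sequences, $X_I=(X_i)_{i\in I}$, $Z_{\le m}=(Z_i)_{i\le m}$, and so on. The conditional law of $B$ given $D$ is denoted by $\mathcal L(B|D)$. For a signed measure, $\|\cdot\|$ is one half of the total variation, so two probability measures are at distance at most one. Put

$$\beta(A,B\,|\,D)=E\|\mathcal L(B|A,D)-\mathcal L(B|D)\|, \tag{2.1}$$

omitting $D$ if it is constant. For $n\ge1$ define

$$
\begin{aligned}
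\beta(n)&=\beta(W_{\le0},W_{\ge n}),\\
\beta^*(n)&=\beta(Z_{\le0},Z_{\ge n}\,|\,X),\\
\kappa(n)&=\beta(W_{\le0},W_{>n}\,|\,W_{[1,n]}).
\end{aligned}
\tag{2.2}
$$

The first is the coefficient of absolute regularity, and the second is the conditional coefficient in (2.4) of [17]. The third measures the error of a Markov approximation of order $n$.

The following conditions will be used in various combinations.

**Condition I.** $\{W_i\}$ is a Markov chain.

**Condition II.** $E\|\mathcal L(Z_0|X)-\mathcal L(Z_0|X_{[-q,q]})\|\to0$ as $q\to\infty$.

**Condition III.** There is a probability measure $\varphi$ such that $\mathcal L(X_0\,|\,Z,(X_i)_{i\ne0})$ is almost surely equivalent to $\varphi$.

By martingale convergence, Condition II holds whenever $\mathcal L(Z_0|X)$ has a density with respect to a fixed $\sigma$-finite measure. In particular, it is automatic if $Z_0$ takes countably many values. Condition III holds for Markov chains having a strictly positive transition density with respect to a product measure, and for hidden Markov models having a strictly positive observation density. Neither condition imposes a bound on any density.

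Throughout, $\mathcal R$ denotes any one of the following classes of nonnegative sequences:

$$
\begin{aligned}
\mathcal P_b&=\{r:\ r(n)=O(n^{-b})\} &&(b>0),\\
\mathcal E_a&=\{r:\ r(n)=O(e^{-cn^a})\text{ for some }c>0\} &&(0<a\le1).
\end{aligned}
\tag{2.3}
$$

**Theorem 1.** *Suppose that Conditions* I *and* II *hold and that $\beta\in\mathcal R$. Then there are $d\in\{1,2,\dots,\infty\}$ and $r\in\mathcal R$ such that*

$$0\le\beta^*(n)-\Big(1-\frac1d\Big)\le r(n)\qquad(n\ge1). \tag{2.4}$$

*If $d<\infty$, there is a random variable $\Lambda$, uniformly distributed on $\{1,\dots,d\}$ given $X$, for which*

$$\beta(Z_{\le0},Z_{\ge n}\,|\,X,\Lambda)\le r(n). \tag{2.5}$$

*In particular, if $\beta^*(n)<1/2$ for a single $n$, then $\beta^*\in\mathcal R$.*

**Theorem 2.** *Suppose that Condition* III *holds.*

(i) *If Condition* I *holds and $\beta\in\mathcal R$, then $\beta^*\in\mathcal R$.*

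(ii) *Without Condition* I, *if $\beta(n)+\kappa(n)=O(n^{-b})$ for some $b>0$, then $\beta^*(n)=O(n^{-b})$.*

Next, let the signal $\{Z_n:n\ge0\}$ be a Markov chain with transition kernel $Q$ and invariant probability measure $\pi$. Given the signal, let $X_0,X_1,\dots$ be independent, $X_n$ having density $g(Z_n,\cdot)$ with respect to a probability measure $\varphi$. Denote by $P^\mu$ the law of this model when $Z_0$ has law $\mu$. The filter is

$$\pi_n^\mu=P^\mu(Z_n\in\cdot\,|\,X_{[0,n]}).$$

**Theorem 3.** *Suppose that $0<g<\infty$ and that the three sequences*

$$\int\|Q^n(z,\cdot)-\pi\|\,\pi(dz),\qquad \|\mu Q^n-\pi\|,\qquad\|\nu Q^n-\pi\| \tag{2.6}$$

*belong to $\mathcal R$. Then there is $r\in\mathcal R$ such that, for every initial law $\lambda$ with $\|\lambda Q^n-\pi\|\to0$,*

$$\|\pi_n^\mu-\pi_n^\nu\|=O\big(r(n)(\log n)^2\big)\qquad P^\lambda\text{-a.s.} \tag{2.7}$$

*If $\mu\le C\nu$ for a constant $C$, then also $E^\mu\|\pi_n^\mu-\pi_n^\nu\|=O(r(n))$. In particular, if the sequences* (2.6) *decay geometrically, then*

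$$\limsup_{n\to\infty}\frac1n\log\|\pi_n^\mu-\pi_n^\nu\|<0\qquad P^\lambda\text{-a.s.} \tag{2.8}$$

The last theorem shows that neither of Conditions I and II can be dropped from Theorem 1, and that $\kappa$ cannot be dropped from Theorem 2 (ii).

**Theorem 4.** *Let $a_n>0$ and $a_n\to0$. There are two strictly stationary sequences, one satisfying Condition* I *and the other Conditions* II *and* III, *for each of which*

$$\beta(2)=0,\qquad \beta^*(n)\to0,\qquad \beta^*(n)/a_n\to\infty. \tag{2.9}$$

**Remark 1.** The mixing hypothesis (2.2)–(2.4) of [17] requires the coefficients of $\{X_i\}$, and also $\beta^*(n)$, to be bounded by a decreasing sequence $r(n)$ with $\sum n^2r(n)^{1/5}<\infty$. By Theorem 2, this holds under Condition III if $\beta(n)+\kappa(n)=O(n^{-b})$ with $b>15$. For a Markov chain of finite order, $\kappa(n)$ eventually vanishes. We do not treat the conditional $\phi$-mixing condition of [17].

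**Remark 2.** The exponents $a$ and $b$ cannot be improved, since $\beta^*=\beta$ when $X$ is i.i.d. and independent of $Z$. On the other hand, the constant $c$ in $\mathcal E_1$ must be allowed to change. Let the $Z_i$ be independent fair signs and let $X_i$ be $Z_{i-1}Z_i$, with its sign reversed independently with probability $\varepsilon<1/2$. Then $\beta(2)=0$ and $\beta^*(n)=(1-2\varepsilon)^n/2$. For $\varepsilon=0$ this is an example with $d=2$.

## 3. Preliminaries

We begin with some elementary properties of (2.1).

**Lemma 1.** *The quantity $\beta(A,B|D)$ is symmetric in $A$ and $B$, and it does not increase when $B$ is replaced by a function of $(B,D)$. Moreover,*

$$\beta(A,(B,B')|D)\le\beta(A,B'|D)+\beta(A,B|B',D), \tag{3.1}$$

$$\beta(A,B|B',D)\le2\beta(A,(B,B')|D). \tag{3.2}$$

*If two laws of $(A,B,D)$ are within distance $\varepsilon$, the corresponding values of $\beta(A,B|D)$ differ by at most $4\varepsilon$.*

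**Proof.** The quantity (2.1) is the distance between $\mathcal L(A,B,D)$ and the law $\mathcal L(A,D)\otimes\mathcal L(B|D)$, under which $A$ and $B$ are conditionally independent. This gives symmetry and monotonicity. The triangle inequality for $\mathcal L(A|B,B',D)$, $\mathcal L(A|B',D)$ and $\mathcal L(A|D)$ gives (3.1) and (3.2).

For the last assertion, the two kernels $\mathcal L(B|D)$ are at mean distance at most $2\varepsilon$. Hence the two conditionally independent laws are within $3\varepsilon$. □

We shall also use a standard fact about Markov chains.

**(M)** If $\{V_i\}$ is a Markov chain and each $\xi_i$ is a function of $V_i$, then $\{V_i\}$ is a Markov chain, in general inhomogeneous, conditionally on $\xi=\{\xi_i\}$. For $s<t<u$, the *bridge* $\mathcal L(V_t|\xi,V_s,V_u)$ depends only on $V_s$, $V_u$ and $\xi_{s+1},\dots,\xi_{u-1}$.

Indeed, by (3.2), two conditionally independent elements remain so when a function of each is added to the conditioning. One applies this to the past and the future given $V_t$, and to the inside and the outside of $[s,u]$ given $(V_s,V_u)$.

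The transition kernels of the conditioned chain depend on all future values of $\xi$, whereas its bridges are local. The next lemma, on which the paper rests, bounds loss of memory in terms of bridges alone. The use of two copies and of cancellation by symmetry comes from [10] and [8]. Inequality (3.5) takes the place of the local Doeblin conditions assumed there.

**Lemma 2.** *Let $(Y_0,\dots,Y_{2k})$ and $(Y_0',\dots,Y_{2k}')$ be independent Markov chains with the same transition kernels $K_1,\dots,K_{2k}$ and arbitrary initial laws. Put $K=K_1\cdots K_{2k}$ and*

$$t_j=\|\mathcal L(Y_{2j-1}|Y_{2j-2},Y_{2j})-\mathcal L(Y'_{2j-1}|Y'_{2j-2},Y'_{2j})\|.$$

*Then, almost surely,*

$$\|K(Y_0,\cdot)-K(Y_0',\cdot)\|\le E\Big(\prod_{j=1}^kt_j(2-t_j)\,\Big|\,Y_0,Y_0'\Big). \tag{3.3}$$

**Proof.** Fix $j$ and values $z,z'$ of $Y_{2j-2},Y'_{2j-2}$ outside the relevant null sets. Put $\rho=K_{2j-1}(z,\cdot)+K_{2j-1}(z',\cdot)$, and let $f,f'$ be the densities of the two summands with respect to $\rho$. Disintegrate

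$$\rho(dy)K_{2j}(y,du)=\sigma(du)R_u(dy),$$

and put $F(u)=\int f\,dR_u$ and $F'(u)=\int f'\,dR_u$. The conditional law of $(Y_{2j},Y'_{2j})$ and its image under exchange of the coordinates are

$$M=F(u)F'(u')\,\sigma(du)\sigma(du'),\qquad \check M=F'(u)F(u')\,\sigma(du)\sigma(du'). \tag{3.4}$$

For $M$-almost every $(u,u')$, the two bridges are $fR_u/F(u)$ and $f'R_{u'}/F'(u')$. Let $h,h'$ be the densities of $R_u,R_{u'}$ with respect to their sum. Integrating with respect to this sum and using the Schwarz inequality, we obtain

$$
1-t_j=\int\min\Big\{\frac{fh}{F(u)},\frac{f'h'}{F'(u')}\Big\}
\le\frac{\int\sqrt{f'h}\,\sqrt{fh'}}{\sqrt{F(u)F'(u')}}
\le\Big\{\frac{F'(u)F(u')}{F(u)F'(u')}\Big\}^{1/2}. \tag{3.5}
$$

Thus $M\wedge\check M\ge(1-t_j)^2M$, that is,

$$0\le M-M\wedge\check M\le t_j(2-t_j)M. \tag{3.6}$$

Let $D_j(u,u')$ be the distance between the laws at time $2k$ of the chains started from $u$ and $u'$ at time $2j$. For a measurable set $B$, put $\psi(u)=K_{2j+1}\cdots K_{2k}(u,B)$. The function $\psi(u)-\psi(u')$ is bounded in absolute value by $D_j(u,u')$. Being antisymmetric, it has integral zero with respect to the symmetric measure $M\wedge\check M$. Integrating it with respect to $M$, using (3.6) and taking the supremum over $B$, we get

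$$D_{j-1}(z,z')\le\int t_j(2-t_j)D_j\,dM.$$

Since $D_k\le1$, iteration gives (3.3). □

By *replicas* we mean sequences which, given $X$, are independent with law $\mathcal L(Z|X)$. For two replicas $Z,Z'$, the sequence $\{(X_i,Z_i,Z_i')\}$ is stationary. Put

$$\Delta_{m,n}=\|\mathcal L(Z_{\ge n}|X,Z_{\le m})-\mathcal L(Z'_{\ge n}|X,Z'_{\le m})\|,\qquad \Delta_m=\lim_{n\to\infty}\Delta_{m,n}. \tag{3.7}$$

The limit exists because $\Delta_{m,n}$ is nonincreasing in $n$.

The next lemma is qualitative. Its zero-one assertion is a form of the conditional zero-two law of [14], [15]. The limit $1-1/d$ is the conditional counterpart of a theorem of Berbee [3]; a related integer in symbolic dynamics is the class degree of [1].

**Lemma 3.** *Suppose that $\beta(n)\to0$. Then $\Delta_0\in\{0,1\}$ a.s., and $P(\Delta_0=0)=1/d$ for some $d\in\{1,2,\dots,\infty\}$. If $d=\infty$, then $\beta^*(n)=1$ for all $n$. If $d<\infty$, there is a label $\Lambda=\Lambda(X,Z)$ with the following properties, where $\Lambda'=\Lambda(X,Z')$.*

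(i) *Given $X$, $\Lambda$ is uniform on $\{1,\dots,d\}$, and $\{\Delta_0=0\}=\{\Lambda=\Lambda'\}$ a.s.*

(ii) *For every $m$, $\Lambda$ is a.s. a function of $(X,Z_{\le m})$, and also of $(X,Z_{\ge m})$. Under Condition* I *it is a.s. a function of $(X,Z_m)$.*

(iii) *The sequence $\delta(n)=E(\Delta_{0,n}|\Lambda=\Lambda')$ decreases to zero, and for all $m$*

$$\beta(Z_{\le m},Z_{\ge m+n}|X,\Lambda)\le\delta(n),\qquad 0\le\beta^*(n)-(1-1/d)\le\delta(n). \tag{3.8}$$

**Proof.** Put $\mathcal G_m=\sigma(X,Z_{\le m},Z'_{\le m})$, $H_m=\mathcal L(Z|X,Z_{\le m})$ and $H'_m=\mathcal L(Z'|X,Z'_{\le m})$. The kernels $H_m,H_m'$ are $\mathcal G_m$-martingales, so by convexity $\{\Delta_m\}$ is a bounded submartingale. It is also stationary. Hence it is a martingale with constant second moment, and

$$\Delta_m=\Delta_0\quad\text{a.s. for all }m. \tag{3.9}$$

By reverse martingale convergence, $\Delta_m$ is the distance between the restrictions of $H_m$ and $H'_m$ to the future tail $\sigma$-algebra $\mathcal T$ of the path space. Condition on $\mathcal G_0$ and suppose that $\Delta_0>0$. There is $T\in\mathcal T$ with $H_0(T)>H_0'(T)$, so the event $\{Z\in T,\ Z'\notin T\}$ has positive conditional probability. On this event, Lévy's zero-one law gives $\Delta_m\ge H_m(T)-H'_m(T)\to1$. By (3.9), $\Delta_0=1$.

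For fixed $X$, $\Delta_0$ is a pseudometric on paths, so $\Delta_0=0$ defines an equivalence relation. The conditional mass $p=P(\Delta_0=0|X,Z)$ of the class of $Z$ is shift invariant by (3.9). Since $\{W_i\}$ is ergodic, $p$ is constant.

Suppose that $p=0$. Fix $X$ and $n$, and let $f_Z$ be the density of the absolutely continuous part of $\mathcal L(Z_{\ge n}|X,Z_{\le0})$ with respect to $\mathcal L(Z_{\ge n}|X)$. Since $\Delta_{0,n}=1$ a.s., integration with respect to the latter law gives

$$0=E\Big(\int f_Zf_{Z'}\,\Big|\,X\Big)=\int\{E(f_Z|X)\}^2.$$

Thus $f_Z=0$, and $\beta^*(n)=1$.

Suppose that $p>0$. Then, given $X$, almost every path lies in one of $d=1/p$ classes of mass $p$. To number them measurably, generate infinitely many further replicas from $X$ and an independent auxiliary variable, and number the classes in order of first appearance. By Fubini's theorem, the auxiliary variable can be fixed at a value which works for almost every $X$. This defines $\Lambda$ and proves (i).

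By (3.9), $\{\Lambda=l\}=\{P(\Delta_m=0,\Lambda'=l\,|\,X,Z)>0\}$ a.s., so $\Lambda$ is a function of $(X,Z_{\le m})$. On $\mathcal T$, the law $\mathcal L(Z|X,\Lambda=l)$ coincides with the common value of $H_0$ on the $l$th class. These $d$ laws are mutually singular on $\mathcal T$, so $\Lambda$ is also a function of $(X,Z_{\ge m})$. Under Condition I, (M) then shows that $\Lambda$ is independent of itself given $(X,Z_m)$. This proves (ii).

Dominated convergence gives $\delta(n)\downarrow0$. Since $\mathcal L(Z|X,\Lambda=l)=E(H_m'|X,\Lambda'=l)$, convexity, stationarity and (3.9) give the first inequality in (3.8). Finally, by (ii) and Lemma 1,

$$\beta(\Lambda,Z_{\ge n}|X)\le\beta^*(n)\le\beta(\Lambda,Z_{\ge n}|X)+\beta(Z_{\le0},Z_{\ge n}|X,\Lambda),$$

and $\beta(\Lambda,Z_{\ge n}|X)=1-1/d$. □

We now introduce a coefficient in which only the intermediate $X_i$ are given:

$$\gamma(n)=\beta(W_{\le0},W_{>n}\,|\,X_{[1,n]}).$$

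Two applications of (3.2) yield

$$\beta^*(n+1)\le4\gamma(n). \tag{3.10}$$

The assertion $d=1$ below is the inheritance theorem of [14], [15] in our setting. We include its short proof.

**Lemma 4.** *If Condition* III *holds and $\beta(n)\to0$, then $d=1$, Condition* II *holds, and $\gamma(n)\to0$.*

**Proof.** Equivalence of measures, written $\sim$, passes to marginals. Hence Condition III and induction give, for every finite $G\subset\mathbb Z$,

$$\mathcal L(Z,X)\sim\mathcal L(Z,X_{G^c})\otimes\varphi^G. \tag{3.11}$$

Take $G=[1,n-1]$. By (3.11), $\mathcal L(Z_{\ge n}|X,Z_{\le0})$ is a.s. equivalent to $\mathcal L(Z_{\ge n}|X_{G^c},Z_{\le0})$. By (3.2), the mean distance of the latter law from $\mathcal L(Z_{\ge n}|X_{G^c})$ is at most $4\beta(n)$. With probability at least $1-16\beta(n)$, this distance is less than $1/2$ for both replicas. The two laws defining $\Delta_{0,n}$ are then not mutually singular. Thus $P(\Delta_0=1)\le16\beta(n)$ for every $n$, and $d=1$.

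For the other assertions we use the following observation. Let $P_1,P_2$ be laws on a product space, with first marginals $\bar P_1,\bar P_2$. If $P_i\sim\bar P_i\otimes\psi$ for a common probability measure $\psi$, then

$$P_2(N)=0\quad\text{implies}\quad P_1(N)\le\|\bar P_1-\bar P_2\|. \tag{3.12}$$

Indeed, the set $N'$ of points at which the section of $N$ has positive $\psi$-measure is $\bar P_2$-null, and $P_1(N)\le\bar P_1(N')$.

Let $(A,I)$ be one of the pairs $(Z_0,\mathbb Z)$, $(W_{\le0},\{i>0\})$, $(W_{>0},\{i\le0\})$, and put $G_n=I\cap[-n,n]$. We have $\beta(A,X_{I\setminus G_n})\le3\beta(n)$; for the first pair this follows from (3.1) and (3.2). By (3.11) and (3.12), every null set of $\mathcal L(A)\otimes\mathcal L(X_I)$ has $\mathcal L(A,X_I)$-measure at most $3\beta(n)$, and hence zero. So $\mathcal L(A,X_I)$ has a density with respect to the product law. Martingale convergence in $L^1$ for this density gives

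$$E\|\mathcal L(A|X_I)-\mathcal L(A|X_{G_n})\|\to0. \tag{3.13}$$

For the first pair, this is Condition II. Finally, by Lemma 1,

$$\gamma(n)\le\beta(W_{\le0},X_{>n}|X_{[1,n]})+2\beta(X_{\le0},W_{>n}|X_{[1,n]})+\beta^*(n+1).$$

The first two terms tend to zero by (3.13) and stationarity. The last does so by Lemma 3. □

**Lemma 5.** *There is an absolute constant $C_0$ such that, for every strictly stationary sequence and every $n\ge1$,*

$$\gamma(17n)\le C_0\{\gamma(n)^2+\beta(n)+\kappa(n)\}. \tag{3.14}$$

**Proof.** Divide $W_1,\dots,W_{17n}$ into consecutive blocks $V_1,\dots,V_{17}$ of length $n$, and put $V_0=W_{\le0}$ and $V_{18}=W_{>17n}$. Let $\xi_i$ be the $X$-part of $V_i$, and let $\xi=(\xi_1,\dots,\xi_{17})$.

Let $\tilde P$ be the law under which $(V_0,\dots,V_{18})$ is a Markov chain and consecutive pairs have their original laws. Replacing the conditional laws one at a time, we find

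$$\|P-\tilde P\|\le\sum_{i=1}^{17}\beta\big((V_0,\dots,V_{i-1}),V_{i+1}|V_i\big)\le17\kappa(n)=:\varepsilon.$$

A tilde will indicate that a quantity is computed under $\tilde P$. For $i\in S=\{1,7,13\}$, put $\zeta_i=(\xi_{i+1},\xi_{i+2},\xi_{i+3})$ and

$$e_i=\|\tilde{\mathcal L}(V_{i+2}|V_i,V_{i+4},\zeta_i)-\tilde{\mathcal L}(V_{i+2}|\zeta_i)\|.$$

This is a function of $V_i,\dots,V_{i+4}$ with values in $[0,1]$. By Lemma 1,

$$\tilde Ee_i\le\beta(V_{i+2},V_i|\zeta_i)+\beta(V_{i+2},V_{i+4}|V_i,\zeta_i)+4\varepsilon\le4\gamma(n)+4\varepsilon.$$

The groups of blocks belonging to distinct $i,l\in S$ are separated by at least one block. Passing to $P$ and using absolute regularity, we obtain

$$\tilde Ee_ie_l\le\{4\gamma(n)+5\varepsilon\}^2+\beta(n)+\varepsilon. \tag{3.15}$$

Under $\tilde P$, take two copies $V,V'$ which are independent given $\xi$. Conditionally on $\xi$, apply Lemma 2 at the times $1,3,5,6,7,9,11,12,13,15,17$. By (M), the factor in (3.3) belonging to $(i,i+2,i+4)$, $i\in S$, is at most $2(e_i+e_i')$. The other factors are at most one. The Markov property and convexity therefore give

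$$\tilde\beta(V_0,V_{18}|\xi)\le\tilde\beta(V_1,V_{17}|\xi)\le8\,\tilde E\prod_{i\in S}(e_i+e_i').$$

Each of the eight terms of the expanded product contains two factors from the same copy, so its expectation is bounded by the right side of (3.15). Since $\gamma(17n)\le\tilde\beta(V_0,V_{18}|\xi)+4\varepsilon$, (3.14) follows. □

For the last lemma we need two known results. Part (i) below is a consequence of Theorem 1 of [12] for bounded variables. Part (ii) is the inequality of [6], combined with the equivalence of geometric ergodicity and geometric absolute regularity for stationary Markov chains (Theorem 3.7 of [5]).

**Lemma A.** (i) *Let $\{F_j\}$ be a bounded stationary sequence whose absolute regularity coefficients belong to $\mathcal E_a$, where $0<a<1$. If $\eta>EF_1$, then the sequence $P(F_1+\dots+F_k>\eta k)$ belongs to $\mathcal E_a$.*

(ii) *Let $\{W_i\}$ be a stationary Markov chain with $\beta\in\mathcal E_1$. There is $c>0$ such that, for every $n\ge1$ and every measurable $H=H(W_0,\dots,W_n)$ which changes by at most $L$ when one argument is changed,*

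$$P(|H-EH|>t)\le2\exp\{-ct^2/(nL^2)\}\qquad(t>0).$$

**Lemma 6.** *Fix $q\ge1$ and let $F_j=F(W_{(2j-2)q},\dots,W_{2jq})$, where $0\le F\le1$. Let $\eta>EF_1$. If Condition* I *holds and $\beta\in\mathcal R$, then the sequence $P(F_1+\dots+F_k>\eta k)$ belongs to $\mathcal R$.*

**Proof.** For $\mathcal R=\mathcal E_a$, use Lemma A. Let $\mathcal R=\mathcal P_b$, choose $\eta'\in(EF_1,\eta)$, and put $s=\min(b,1/2)$. Call a group of $l$ consecutive indices *heavy* if the average of the $F_j$ over it exceeds $\eta'$. By Chebyshev's inequality, a given group is heavy with probability $O(l^{-s})$.

Fix integers $J\ge b/s$ and $N\ge4J/(\eta-\eta')$. Divide $\{1,\dots,k\}$ into $N$ groups of length $l=[k/N]$ and fewer than $N$ remaining indices. If fewer than $2J$ groups are heavy, then for large $k$

$$F_1+\dots+F_k\le\eta'k+2Jl+N\le\eta k.$$

Otherwise there are $J$ heavy groups no two of which are adjacent. This has probability at most $\binom NJ\{O(l^{-sJ})+J\beta(l)\}=O(k^{-b})$. □

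## 4. Proofs

**Proof of Theorem 1.** Take $d$ and $\Lambda$ from Lemma 3. The case $d=\infty$ is settled there. If $d<\infty$, then by (3.8) it suffices to show that $\delta\in\mathcal R$.

We first show that a long bridge is usually close to one of $d$ measures determined by the nearby $X_i$. By Lemma 3 (ii), for $l=1,\dots,d$,

$$\nu_l(dz):=\mathcal L(Z_0|X,\Lambda=l)(dz)=w_l(X,z)\,\mathcal L(Z_0|X)(dz),$$

where $w_l$ takes the values $0$ and $d$. Define $w_{l,q}$, with values in $[0,d]$, by

$$w_{l,q}(X_{[-q,q]},Z_0)=E\{w_l(X,Z_0)\,|\,X_{[-q,q]},Z_0\},$$

and let $\rho_{l,q}$ be the finite measure with density $w_{l,q}(X_{[-q,q]},\cdot)$ with respect to $\mathcal L(Z_0|X_{[-q,q]})$. Martingale convergence and Condition II give

$$E\|\nu_l-\rho_{l,q}\|\le E|w_l-w_{l,q}|+d\,E\|\mathcal L(Z_0|X)-\mathcal L(Z_0|X_{[-q,q]})\|\to0. \tag{4.1}$$

Since $\Lambda$ is a function of $(X,Z_{-q})$, inequalities (3.1), (3.2) and (3.8) give

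$$E\|\mathcal L(Z_0|X,Z_{-q},Z_q)-\nu_\Lambda\|=\beta\big(Z_0,(Z_{-q},Z_q)\,|\,X,\Lambda\big)\le3\delta(q)\to0. \tag{4.2}$$

Put

$$e=\min_{1\le l\le d}\|\mathcal L(Z_0|X,Z_{-q},Z_q)-\rho_{l,q}\|,\qquad \eta=\frac1{2(d+1)}. \tag{4.3}$$

By (M), $e$ is a function of $W_{-q},\dots,W_q$ only. By (4.1) and (4.2), we can fix $q$ so that $P(e>1/4)<\eta$. Let $e_j$ be the translate of $e$ by $(2j-1)q$, and call the index $j$ *bad* if $e_j>1/4$. By Lemma 6,

$$p_k=P(\text{more than }\eta k\text{ of the indices }1,\dots,k\text{ are bad}) \tag{4.4}$$

defines a sequence in $\mathcal R$.

Now take $d+1$ replicas $Z^0,\dots,Z^d$, with labels $\Lambda^0,\dots,\Lambda^d$ and bridges

$$b_j^i=\mathcal L\big(Z^i_{(2j-1)q}\,\big|\,X,Z^i_{(2j-2)q},Z^i_{2jq}\big).$$

Put $t_j=\|b_j^0-b_j^1\|$ and

$$A=\{\Lambda^0=\Lambda^1,\ \text{and }\Lambda^1,\dots,\Lambda^d\text{ are distinct}\}.$$

The conditional probability $P(A|X,Z^0,Z^1)$ is a positive constant times the indicator of $\{\Lambda^0=\Lambda^1\}$, and the latter event is determined by $(X,Z^0_0,Z^1_0)$. Apply Lemma 2, conditionally on $X$, to $Z^0$ and $Z^1$ at the times $0,q,\dots,2qk$. By the Markov property, the left side of (3.3) is $\Delta_{0,2qk}$. Hence

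$$\delta(2qk)\le E\Big(\prod_{j=1}^kt_j(2-t_j)\,\Big|\,A\Big). \tag{4.5}$$

Suppose that $A$ occurs and that $j$ is bad for none of the replicas. Each of the $d+1$ bridges $b_j^i$ is then within $1/4$ of one of the same $d$ measures, so two of them are within $1/2$ of each other. But bridges with different labels are mutually singular, because, given $X$, the label is determined both by the left endpoint and by the midpoint. The two close bridges must therefore be $b_j^0$ and $b_j^1$. Thus $t_j(2-t_j)\le3/4$.

If no replica has more than $\eta k$ bad indices, at least $k/2$ indices are of this kind. Consequently, (4.5) gives

$$\delta(2qk)\le(3/4)^{k/2}+\frac{d+1}{P(A)}\,p_k. \tag{4.6}$$

Since $\delta$ is nonincreasing, it belongs to $\mathcal R$. □

**Proof of Theorem 2.** Part (i) follows from Lemma 4 and Theorem 1.

For (ii), put $u_j=17^{jb}\gamma(17^j)$. By Lemma 4, $C_0\,17^b\gamma(17^j)\le1/2$ for all large $j$. Lemma 5 then gives $u_{j+1}\le u_j/2+O(1)$, so $\{u_j\}$ is bounded. The assertion follows from (3.10) and the monotonicity of $\beta^*$. □

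**Proof of Theorem 3.** The stationary two-sided version of the model satisfies Conditions I and III, and its coefficient $\beta(n)$ is the first sequence in (2.6). By Lemma 4, the proof of Theorem 1 applies with $d=1$ and $\eta=1/4$. Take $q$, $e_j$ and $p_k$ from that proof.

We need a version of the bridge in (4.3) which is valid for every initial law. Choose a kernel $\Gamma(z,u;\cdot)$ which, for every $z$, is a conditional law of $(Z_1,\dots,Z_{2q-1})$ given $Z_{2q}=u$ for the signal started at $z$. Weight it by $\prod_{i=1}^{2q-1}g(z_i,x_i)$, normalize, and take the $q$th marginal. Where the normalizing constant is infinite, use any fixed law. By Bayes' formula, this is the required version, and we use its translates to define the $e_j$.

Let $B_k$ be the event that more than $k/4$ of the indices $k+1,\dots,2k$ are bad. It depends only on $W_{[2qk,4qk]}$, so

$$P^\mu(B_k)\le p_k+\|\mu Q^{2qk}-\pi\|, \tag{4.7}$$

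and likewise for $\nu$.

Let $n\ge4qk$. Under any initial law, the law of $X_{[0,n]}$ is equivalent to $\varphi^{n+1}$. For almost every value $(x_0,\dots,x_n)$, the conditional laws of $Z_{[0,n]}$ under $P^\mu$ and $P^\nu$ are Markov with the same transition kernels

$$\frac{Q(z,dz')\,g(z',x_{i+1})\,h_{i+1}(z')}{h_i(z)},\qquad h_i(z)=E\Big\{\prod_{l=i+1}^ng(Z_l,x_l)\,\Big|\,Z_i=z\Big\}.$$

States with $h_i(z)=\infty$ have conditional probability zero, and the kernels may be chosen arbitrarily there.

Apply Lemma 2 to independent chains with these two conditional laws, at the multiples of $q$ from $2qk$ to $4qk$. Unless $B_k$ occurs for one of the chains, at least $k/2$ factors in (3.3) are at most $3/4$. The transitions from time $4qk$ to time $n$ do not increase the distance. Therefore

$$\|\pi_n^\mu-\pi_n^\nu\|\le(3/4)^{k/2}+P^\mu(B_k|X_{[0,n]})+P^\nu(B_k|X_{[0,n]}). \tag{4.8}$$

For $n\ge4q$, let $k$ be the largest power of two with $4qk\le n$, and put

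$$r(n)=(3/4)^{k/2}+P^\mu(B_k)+P^\nu(B_k).$$

By (4.7), $r\in\mathcal R$. If $\mu\le C\nu$, then $P^\mu\le CP^\nu$, and integration of (4.8) gives the bound in mean.

By Doob's maximal inequality,

$$P^\mu\Big\{\sup_nP^\mu(B_{2^i}|X_{[0,n]})>i^2P^\mu(B_{2^i})\Big\}\le i^{-2}.$$

Hence, by the Borel–Cantelli lemma, the second term in (4.8) is $O(r(n)(\log n)^2)$ $P^\mu$-a.s. The same holds for the third term $P^\nu$-a.s.

Both statements concern the observations only. Since $g>0$, we have $\mathcal L(X_{\ge0})\sim\varphi^m\otimes\mathcal L(X_{\ge m})$ under any initial law. By (3.12), a $P^\mu$-null event of the observations has $P^\lambda$-probability at most $\|\lambda Q^m-\mu Q^m\|$ for every $m$, and so is $P^\lambda$-null. The same is true for $\nu$. This proves (2.7), and (2.8) follows by taking $\mathcal R=\mathcal E_1$. □

**Proof of Theorem 4.** Choose integers $2\le L_1<L_2<\cdots$ such that $a_n\le4^{-j}$ whenever $n\ge L_j/2$. Put $w_L=2^{-j}/L_j$ if $L=L_j$, and $w_L=0$ otherwise. Then $w_L\le1/4$ and $\sum Lw_L=1$. Let

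$$s_n=\sum_L(L-n)^+w_L.$$

For $L_j/2\le n<L_{j+1}/2$ we have $s_n\ge2^{-j-2}$. Hence

$$s_n\downarrow0,\qquad s_n/a_n\to\infty. \tag{4.9}$$

*The first sequence.* Let $T$ be a positive integer-valued variable with $P(T=L)=w_L$ for $L\ge2$. Take fair signs $U_{i,l}$ $(i\in\mathbb Z,\ l\ge0)$ and Bernoulli variables $R_{i,l}$ $(i\in\mathbb Z,\ l\ge1)$, all independent, with $P(R_{i,l}=1)=P(T=l\,|\,T\ge l)$. Define

$$Z_i=(U_{i,l})_{l\ge0},\qquad X_i=\big(R_{i,l},\ U_{i,l}\,U_{i-1,l-1}^{\,1-R_{i,l}}\big)_{l\ge1}.$$

Then $W_i$ is a function of $Z_{i-1}$ and the new variables with first index $i$. So Condition I holds and $\beta(2)=0$.

The variables $T_s=\min\{l\ge1:R_{s+l,l}=1\}$ are independent copies of $T$. On the diagonal $(U_{s+l,l})_{l\ge0}$, the sequence $X$ determines the terms with $l\ge T_s$, and it determines the others up to a common sign. Reversing that sign preserves both $X$ and the underlying law. Thus, given $X$, the $U_{s,0}$ are independent fair signs, and $Z_i$ reveals exactly those with $s\le i<s+T_s$. It follows that

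$$\beta^*(n)=E(1-2^{-N_n}),\qquad N_n=\sum_{s\le0}I(T_s>n-s).$$

The summands are independent and $EN_n=s_n$. Hence $(1-e^{-s_n})/2\le\beta^*(n)\le s_n$, and (2.9) follows from (4.9).

*The second sequence.* For each integer interval $J=[s,s+L]$ with $w_L>0$, put $\theta_J=\sqrt{w_L}$. Independently for different $J$, let $(U_{J,i})_{i\in J}$ be signs whose density with respect to the uniform law is

$$1+\theta_J\prod_{i\in J}u_i.$$

Let $Z_i$ consist of the $U_{J,i}$ for which $i$ is an endpoint of $J$, and $X_i$ of those for which $i$ is an interior point. Indexing these coordinates by $J-i$ makes the sequence stationary.

If one sign belonging to $J$ is omitted, the others are independent and fair. Hence $W_{\le0}$ and $W_{\ge2}$ are independent. Given all the other variables, the coordinates of $X_0$ are independent with means $\pm\theta_J$, where $\theta_J\le1/2$ and $\sum_{J\ni0}\theta_J^2<\infty$. Kakutani's theorem on product measures gives Condition III, and Lemma 4 gives Condition II.

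Given $X$, the pairs of endpoint signs are independent, with densities $1\pm\theta_Juu'$ and uniform marginals. Only the intervals containing $[0,n]$ connect $Z_{\le0}$ with $Z_{\ge n}$. So $\beta^*(n)$ is the distance between the product of these laws over $J\supset[0,n]$ and the uniform law.

The squared Hellinger affinity of one factor with the uniform law is $\{1+(1-\theta_J^2)^{1/2}\}/2$, which lies between $1-\theta_J^2/2$ and $1-\theta_J^2/4$. Two laws with affinity $H$ are at a distance between $1-H$ and $(1-H^2)^{1/2}$. Since $\sum_{J\supset[0,n]}\theta_J^2=s_{n-1}$, we obtain

$$1-e^{-s_{n-1}/8}\le\beta^*(n)\le(s_{n-1}/2)^{1/2}.$$

Together with (4.9), this proves (2.9). □
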